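# Stable layers for deep learning with disjunctive linear requirements: a dichotomy theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Machine learning with requirements; Neuro-symbolic AI; Disjunctive constraints; Lipschitz retractions

## Abstract

Output layers such as CCN⁺ make a neural network satisfy its requirements on every input. However, they can amplify the errors of the network by a factor that grows with the number $n$ of outputs. Euclidean projection avoids this for convex requirements, but disjunctions can make it discontinuous. In this paper, we determine which languages of disjunctive linear requirements over real outputs can be enforced by layers that leave admissible outputs unchanged and have a uniformly bounded Euclidean Lipschitz constant. A language prescribes the coefficients of its disjunctions, each of at most $k$ inequalities, leaves their constants free, and includes bounds on single outputs. Convex languages have Lipschitz constant 1. Two further families, each defined by a sign condition, have constant at most $1+2\sqrt{k+1}$, whatever the number of outputs, the number of requirements and the size of the coefficients. For these families, $\sqrt k$ is necessary in the worst case. Every other language has instances that force $\Omega(\sqrt{\log n})$. The upper bound rests on an exact criterion for the existence of a layer with a given Lipschitz constant, valid for every closed set. For the two families, with rational data and outputs in $[0,1]^n$, we also give an algorithm that satisfies the requirements exactly, meets the Lipschitz bound up to an additive $2\varepsilon$, and runs in time polynomial in the input size and $1/\varepsilon$.

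## 1. Introduction

Many applications come with requirements that no prediction may violate. A reliable way to meet them is to end the network with a layer that corrects its output. CCN⁺, by Giunchiglia, Tatomir, Stoian and Lukasiewicz [1], does so for propositional logic: it eliminates variables and then corrects one label at a time. The same design has been carried over to linear inequalities [2], to their disjunctions [3], and to categorical outputs [4]. Disjunctions of linear inequalities already appear in [1], whose notion of strong coherence asks the head of a rule to score at least as high as some literal of its body.

A correction should also preserve what the network has learned. The experiments in [1] show that performance depends on the order in which labels are corrected, and finding the best order is left open there. In the worst case, no order is good: on a chain of $n$ implications, every order turns some single mistake into at least $n/2$ mistakes (Example 1). For convex requirements the remedy is classical, since Euclidean projection is 1-Lipschitz and thus never increases the distance to an admissible ground truth. Disjunctions destroy convexity, and projection can then be both discontinuous and NP-hard.

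In this paper, we ask which non-convex requirements can be enforced almost as stably as convex ones, by any layer at all. We answer the question for all languages of disjunctive linear requirements that have bounded width and free constants and include bounds on single outputs. Write each inequality as $a\cdot z\le\beta$. Call a set of requirements *downward* if its disjunctions have no negative coefficient and each of its remaining inequalities has at most one. *Upward* sets are their mirror images under $z\mapsto -z$.

Our contributions are the following.

- We characterize exactly when a closed set of admissible outputs has a $\Lambda$-Lipschitz layer, in terms of a concave function of the probability distributions on the set (Theorem 1).
- We prove that downward requirements with at most $k$ disjuncts each have a layer with Lipschitz constant $1+2\sqrt{k+1}$ (Theorem 2). The result extends to nonlinear convex disjuncts that are closed under decreasing the outputs. The worst-case constant is at least $\sqrt k$.
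- For downward linear requirements with rational data and outputs in $[0,1]^n$, we give an exactly compliant algorithm that stays within $\varepsilon$ of a map with this constant. It takes time polynomial in the input size and $1/\varepsilon$, and needs neither an ordering nor variable elimination (Theorem 3).
- We prove that a language that is not convex, downward or upward has no bound independent of $n$ (Theorem 4). We also apply both sides of this dichotomy to strong coherence (Corollary 4.1).

Section 2 fixes the notation. Section 3 constructs the layer, and Section 4 shows how to compute it. Section 5 proves the dichotomy. Related work is discussed in Section 6, and Section 7 concludes.

## 2. Preliminaries and notation

A network returns an *output* $h\in\mathbb R^n$. All norms are Euclidean, vectors are compared coordinatewise, and $x^+=\max(x,0)$. A *linear requirement* of *width* $j$ is a formula

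$$(a_1\cdot z\le\beta_1)\ \vee\ \cdots\ \vee\ (a_j\cdot z\le\beta_j). \tag{1}$$

For a finite set $\Pi$ of requirements, $K(\Pi)$ is the closed set of *admissible* outputs, that is, those satisfying all of $\Pi$. We always assume $K(\Pi)\neq\emptyset$.

In multi-label classification, a label $A$ has a score $z_A\in[0,1]$, and $z_{\neg A}=1-z_A$. Following [1], an output is *strongly coherent* with a rule $r$ if

$$\min_{l\in body(r)}z_l\ \le\ z_{head(r)}, \tag{2}$$

where $\min\emptyset=1$. This is a requirement of the form (1).

A *layer* for a nonempty closed set $K\subseteq\mathbb R^n$ is a map $L:\mathbb R^n\to K$ with $L(z)=z$ for all $z\in K$. We write $\mathrm{Lip}(K)$ for the infimum of the Lipschitz constants of its layers, which may be infinite. A $\Lambda$-Lipschitz layer satisfies

$$\|L(h)-y\|\le\Lambda\|h-y\|\qquad\text{for every ground truth }y\in K.$$

It is also differentiable almost everywhere, and multiplies the norm of a back-propagated gradient by at most $\Lambda$.

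A set $C$ is *down-closed* if $z'\le z\in C$ implies $z'\in C$. It is *min-closed* if it contains the coordinatewise minimum of any two of its points. For an integer $k\ge1$, a nonempty set $K$ is *downward of width $k$* if

$$K=H\cap\bigcap_{R\in\mathcal R}R, \tag{3}$$

where

1. $H$ is closed, convex and min-closed, and
2. each $R\in\mathcal R$ is a union of at most $k$ closed, convex, down-closed sets, called its *disjuncts*.

An inequality without negative coefficients defines a down-closed set. An inequality whose only negative coefficient is on $z_i$ defines a min-closed set. Indeed, if $z,z'$ satisfy it and $z_i\le z_i'$, then passing from $z$ to $\min(z,z')$ cannot increase its left-hand side. Thus, a downward set $\Pi$ of linear requirements of width at most $k$ gives a set $K(\Pi)$ of the form (3), with $H$ defined by the single inequalities.

Downward requirements can express bounds, hierarchies $z_A\le z_B$, and statements such as "the total is at least the sum of the parts" or "at least one of these $k$ budgets is respected".

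A *distribution* $\nu$ is always finitely supported, $X$ denotes a sample from it, and $\delta_z$ is the point mass at $z$. We write $m(\nu)=\mathbb E_\nu X$ and $\mathrm{Var}(\nu)=\mathbb E_\nu\|X-m(\nu)\|^2$. Given $\nu,\nu'$ and $t\in[0,1]$, their *mixture* is $\nu_t=(1-t)\nu+t\nu'$. It satisfies

$$\mathrm{Var}(\nu_t)=(1-t)\mathrm{Var}(\nu)+t\,\mathrm{Var}(\nu')+t(1-t)\|m(\nu)-m(\nu')\|^2. \tag{4}$$

## 3. A stable requirements layer

The layer works in two steps. It replaces the output of the network by a distribution over admissible outputs, and it then summarizes this distribution by one admissible output. We first illustrate the idea on a basic case.

### 3.1. Basic case

We begin by showing that the choice of an ordering cannot provide stability.

**Example 1.** Consider the clauses $\neg A_i\vee A_{i+1}$ for $1\le i<n$, and any ordering, with first label $A_j$. The CCN⁺ layer keeps the value of $A_j$. It also maps 0/1 vectors to 0/1 vectors satisfying the clauses, and fixes those that already satisfy them.

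Thus, flipping $A_j$ in the all-zero vector changes at least $n-j+1$ outputs, and flipping it in the all-one vector changes at least $j$. The Lipschitz constant is at least $\sqrt{n/2}$ for every ordering.

Here, projecting onto $\{z_1\le\dots\le z_n\}$ would solve the problem. A single disjunction rules this out.

**Example 2.** Let $\Pi=\{z_1\le0\vee z_2\le0\}$. Near $h=(1,1)$, the nearest admissible output jumps from $(1,0)$ to $(0,1)$.

Distributions, on the other hand, can pass continuously from one disjunct to the other. Let $\nu$ give probability $p$ to $(2,0)$ and $1-p$ to $(0,2)$. Its mean is not admissible for $0<p<1$. However, if we average only the lower half of the distribution of each coordinate, we get

$$\big((4p-2)^+,\ (2-4p)^+\big),$$

which is admissible and Lipschitz in $p$.

In general, the difficulty is to choose the distribution so that its summary depends stably on $h$, even when many requirements share the same outputs.

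### 3.2. General case

We first show how to choose the distribution for an arbitrary summary, and then we study the summary of Example 2.

#### 3.2.1. Choosing the distribution

Let $\mathcal S$ be a nonempty set of distributions on $\mathbb R^n$ that is closed under mixtures, and let $\Lambda>0$. A *$\Lambda$-certificate* on $\mathcal S$ consists of a *summary* $b:\mathcal S\to\mathbb R^n$ and a function $V:\mathcal S\to\mathbb R$ such that, for all $\nu,\nu'\in\mathcal S$ and $t\in[0,1]$,

$$0\le V(\nu)\le\Lambda^2\,\mathrm{Var}(\nu), \tag{5}$$

$$V(\nu_t)\ge(1-t)V(\nu)+tV(\nu')+t(1-t)\|b(\nu)-b(\nu')\|^2. \tag{6}$$

Given $h$, we choose the distribution by minimizing

$$J_h(\nu)=2\Lambda^2\,\mathbb E_\nu\|X-h\|^2-\Lambda^2\,\mathrm{Var}(\nu)-V(\nu). \tag{7}$$

Let $j(h)=\inf_{\nu\in\mathcal S}J_h(\nu)$.

**Lemma 1.** *Let $(b,V)$ be a $\Lambda$-certificate on $\mathcal S$. There is a $\Lambda$-Lipschitz map $F$ from $\mathbb R^n$ to the closure of $b(\mathcal S)$ such that*

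$$\|b(\nu)-F(h)\|^2\le J_h(\nu)-j(h)\qquad\text{for all }\nu\in\mathcal S,\ h\in\mathbb R^n.$$

*Moreover, $F(h)=b(\delta_h)$ whenever $\delta_h\in\mathcal S$.*

**Proof.** We have $\mathbb E_\nu\|X-h\|^2\ge\mathrm{Var}(\nu)$, so (5) gives $J_h\ge0$. Put $w(\nu)=(b(\nu),\Lambda m(\nu))\in\mathbb R^{2n}$. The first term of (7) is affine in $\nu$. Hence, by (4) and (6),

$$j(h)\le J_h(\nu_t)\le(1-t)J_h(\nu)+tJ_h(\nu')-t(1-t)\|w(\nu)-w(\nu')\|^2. \tag{8}$$

For each $h$, fix a minimizing sequence for $J_h$. By (8) with $t=1/2$, its image under $w$ is a Cauchy sequence. Denote the limit by $w_h=(F(h),\Lambda M(h))$.

In (8), let $\nu$ run through this sequence, subtract $j(h)$, divide by $t$, and let $t\to0$. We obtain

$$\|w_h-w(\nu')\|^2\le J_h(\nu')-j(h)\qquad\text{for all }\nu'\in\mathcal S. \tag{9}$$

This implies the stated inequality. If $\delta_h\in\mathcal S$, then $J_h(\delta_h)=0=j(h)$, and so $F(h)=b(\delta_h)$.

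It remains to compare two outputs $h,h'$. By (7),

$$J_h(\nu')=J_{h'}(\nu')+2\Lambda^2\big(\|h\|^2-\|h'\|^2-2\,m(\nu')\cdot(h-h')\big).$$

Letting $\nu'$ in (9) run through the minimizing sequence for $J_{h'}$ gives

$$\|w_h-w_{h'}\|^2\le j(h')-j(h)+2\Lambda^2\big(\|h\|^2-\|h'\|^2-2M(h')\cdot(h-h')\big).$$

Average this with the same inequality for $h$ and $h'$ exchanged. With $d=M(h)-M(h')$, the result is

$$\|F(h)-F(h')\|^2+\Lambda^2\|d\|^2\ \le\ 2\Lambda^2\,d\cdot(h-h')\ \le\ \Lambda^2\|d\|^2+\Lambda^2\|h-h'\|^2 .$$

Thus, $F$ is $\Lambda$-Lipschitz. □

This method attains every Lipschitz constant that any layer attains.

**Theorem 1.** *Let $K\subseteq\mathbb R^n$ be nonempty and closed, and let $\Lambda>0$. Then $K$ has a $\Lambda$-Lipschitz layer if and only if there is a $\Lambda$-certificate $(b,V)$ on the set of all distributions on $K$ such that $b$ takes values in $K$ and $b(\delta_z)=z$ for all $z\in K$.*

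**Proof.** Given such a certificate, the map $F$ of Lemma 1 is a layer. Conversely, given a $\Lambda$-Lipschitz layer $L$, take $b(\nu)=L(m(\nu))$ and $V=\Lambda^2\mathrm{Var}$. Then (6) follows from (4). □

Conditions (5) and (6) add up over coordinates. A certificate on the real line, applied to each coordinate, therefore gives a certificate with the same $\Lambda$ in every dimension. The requirements enter only through the condition that the summary be admissible.

#### 3.2.2. Choosing the summary

Fix $k\ge1$. The *tail mean* of a real random variable $X$ on a finite probability space is the average of its lowest $1/k$ fraction. Up to sign, it is the conditional value-at-risk [5]. Call a random variable $Z$ a *weighting* if $0\le Z\le k$ and $\mathbb EZ=1$. The tail mean has the two standard descriptions

$$c(X)=\min_{Z\text{ weighting}}\mathbb E[ZX]=\max_{e\in\mathbb R}\big(e-k\,\mathbb E(e-X)^+\big). \tag{10}$$

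To see that they agree, note that $\mathbb E[ZX]=e-\mathbb E[Z(e-X)]\ge e-k\,\mathbb E(e-X)^+$. Equality holds when $e$ is the least value with $\Pr(X\le e)\ge1/k$, and $Z$ equals $k$ on $\{X<e\}$, zero on $\{X>e\}$, and a suitable constant on $\{X=e\}$. In particular, the maximum is attained in the support of $X$.

By the first description, $\min X\le c(X)\le\mathbb EX$, and $c$ is monotone and commutes with adding constants. By the second, $c$ depends only on the distribution of $X$ and is convex under mixtures. For a distribution $\nu$ on $\mathbb R^n$, let $c(\nu)$ be the vector of the tail means of its coordinates.

**Lemma 2.** *If $K$ is downward of width $k$, then $c(\nu)\in K$ for every distribution $\nu$ on $K$.*

**Proof.** For each weighting $Z$, the vector $\mathbb E[ZX]$ is a convex combination of points of $H$, and $c(\nu)\le\mathbb E[ZX]$. Choosing an optimal weighting for each coordinate expresses $c(\nu)$ as the coordinatewise minimum of $n$ points of $H$. Thus, $c(\nu)\in H$.

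Let $R\in\mathcal R$. Some disjunct $C$ of $R$ has $\Pr(X\in C)\ge1/k$. Then $Z=\mathbf 1[X\in C]/\Pr(X\in C)$ is a weighting, and $\mathbb E[ZX]\in C$ by convexity. As $C$ is down-closed, $c(\nu)\in C$. □

The next lemma is the main estimate. From here on, $\Lambda_k=1+2\sqrt{k+1}$.

**Lemma 3.** *There is a function $V$ such that $(c,V)$ is a $\Lambda_k$-certificate on the set of all distributions on $\mathbb R^n$. It is a sum of functions of the one-dimensional marginals.*

**Proof.** By additivity, it suffices to consider $n=1$. Let $s(\nu)=(m(\nu)+c(\nu))/2$. Then $c\le s\le m$, and $s$ is convex under mixtures. Define

$$\varphi_\nu(e)=\mathbb E_\nu\Big[(X-e)^2+k\big((e-X)^+\big)^2\Big]-(s(\nu)-e)^2,\qquad W(\nu)=\min_{e\in\mathbb R}\varphi_\nu(e). \tag{11}$$

We prove three facts.

1. *The minimum is attained at some $e^*\le s(\nu)$.* Omitting $\nu$, we can rewrite

$$\varphi(e)=\mathrm{Var}+(m-s)(m+s-2e)+k\,\mathbb E\big((e-X)^+\big)^2. \tag{12}$$

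This function is convex, with continuous derivative $\varphi'(e)=2k\,\mathbb E(e-X)^+-2(m-s)$. At $e=\min X\le s$, the derivative is at most zero. At $e=s$, it is at least zero, because (10) gives $k\,\mathbb E(s-X)^+\ge s-c=m-s$. It therefore vanishes at some $e^*\le s$.

2. *We have $0\le W\le(k+1)\mathrm{Var}$.* All three terms of (12) are nonnegative at $e^*$. The upper bound follows by taking $e=m$ in (11).

3. *We have $W(\nu_t)\ge(1-t)W(\nu)+tW(\nu')+t(1-t)(s-s')^2$, where $s=s(\nu)$ and $s'=s(\nu')$.* Let $e^*$ be the minimizer for $\nu_t$ given by the first fact. Then $e^*\le s(\nu_t)\le(1-t)s+ts'$. Consequently,

$$\begin{aligned}(s(\nu_t)-e^*)^2&\le\big((1-t)s+ts'-e^*\big)^2\\&=(1-t)(s-e^*)^2+t(s'-e^*)^2-t(1-t)(s-s')^2.\end{aligned}$$

The expectation in (11) is affine in $\nu$. Hence,

$$W(\nu_t)=\varphi_{\nu_t}(e^*)\ge(1-t)\varphi_\nu(e^*)+t\varphi_{\nu'}(e^*)+t(1-t)(s-s')^2,$$

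which gives the claim.

Now let $\tau=2\sqrt{k+1}$ and

$$V=4(1+1/\tau)\,W+(1+\tau)\,\mathrm{Var}. \tag{13}$$

By the second fact, $0\le V\le\big((1+1/\tau)\tau^2+1+\tau\big)\mathrm{Var}=\Lambda_k^2\,\mathrm{Var}$, which is (5). Since $c=2s-m$, we have

$$(c-c')^2\le4(1+1/\tau)(s-s')^2+(1+\tau)(m-m')^2,$$

where primes refer to $\nu'$. Together with the third fact and (4), this gives (6). □

**Theorem 2.** *Every set $K\subseteq\mathbb R^n$ that is downward of width $k$ has a layer with Lipschitz constant at most $1+2\sqrt{k+1}$.*

**Proof.** Restrict the certificate of Lemma 3 to the distributions on $K$. Its summary takes values in $K$ by Lemma 2, and $c(\delta_z)=z$. Apply Theorem 1. □

One requirement is enough to show that this bound is optimal up to a factor that tends to 2.

**Proposition 1.** *Let $k\ge2$ and $K=\{z\in\mathbb R^k:z_1\le0\vee\dots\vee z_k\le0\}$. Then $\mathrm{Lip}(K)\ge\sqrt k$.*

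**Proof.** Let $L$ be a continuous layer and $\Delta=\{h\ge0:\sum_ih_i=1\}$. We claim that $L(h)\le0$ for some $h\in\Delta$.

Otherwise, $f(h)_{i+1}=L(h)_i^+/\sum_jL(h)_j^+$, with indices modulo $k$, defines a continuous map $\Delta\to\Delta$. By Brouwer's theorem, it has a fixed point $h$. Some $L(h)_i$ is at most zero, so $h_{i+1}=0$. Then $h\in K$ and $L(h)=h$, which gives $h_{i+2}=0$, and so on. All coordinates vanish, a contradiction.

Take $h$ as in the claim, let $h_j$ be its least coordinate, and put $\rho^2=\sum_{i\ne j}h_i^2$. Then $\rho>0$ and $h_j^2\le\rho^2/(k-1)$. Define $y\in K$ by $y_j=0$ and $y_i=kh_i/(k-1)$ for $i\ne j$. We have

$$\|L(y)-L(h)\|^2\ge\frac{k^2\rho^2}{(k-1)^2},\qquad\|y-h\|^2=h_j^2+\frac{\rho^2}{(k-1)^2}\le\frac{k\rho^2}{(k-1)^2}.$$

The ratio of these two squared distances is at least $k$. □

## 4. Computing the layer

Optimizing over a downward set is hard. For example, given a graph, impose $z_i\le0\vee z_j\le0$ on each edge. The squared distance from the all-one vector to the admissible set is the size of a minimum vertex cover.

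However, with the certificate of Lemma 3, both $J_h$ and $c$ depend only on marginals. We can therefore replace the single distribution on $K$ by one small distribution per disjunction, and tie these together through their marginals.

**Theorem 3.** *Let $\Pi$ be a downward set of linear requirements of width at most $k$, with rational data, that includes the bounds $0\le z_i\le1$. Let $\varepsilon\in(0,1)$ be rational. There is a $\Lambda_k$-Lipschitz map $F$, depending only on $\Pi$, $k$ and $\varepsilon$, such that for each rational $h$ we can compute a point $\tilde L(h)$ with*

1. *$\tilde L(h)\in K(\Pi)$,*
2. *$\tilde L(h)=h$ if $h\in K(\Pi)$, and*
3. *$\|\tilde L(h)-F(h)\|\le\varepsilon$.*

*The running time is polynomial in $k$, $1/\varepsilon$ and the size of the input.*

**Proof.** Write $K=K(\Pi)$ as in (3), so that $H\subseteq[0,1]^n$ is a polytope. Let $N=\lceil2(\Lambda_k+1)\sqrt n/\varepsilon\rceil$ and $G=\{0,1/N,\dots,1\}$. For each coordinate $i$, introduce an auxiliary disjunction $R_i$ with disjuncts $C_{i,g}=\{z:g\le z_i\le g+1/N\}$ for $g\in G$.

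*The relaxation.* A *state* assigns to each disjunct $C$ of each disjunction $R\in\mathcal R\cup\{R_1,\dots,R_n\}$ a weight $p_{R,C}\ge0$, with $\sum_Cp_{R,C}=1$. When the weight is positive, it also assigns a point $y_{R,C}\in H\cap C$. These data define distributions

$$\mu_R=\sum_Cp_{R,C}\,\delta_{y_{R,C}}\ \text{ on }H\cap R,\qquad\qquad\nu^i=\sum_{g\in G}p_{R_i,C_{i,g}}\,\delta_g\ \text{ on }G.$$

A state must further satisfy

$$\mathbb E_{\mu_R}(e-X_i)^+\le\mathbb E_{\nu^i}(e-X)^+\qquad\text{for all }R,\ i\text{ and }e\in G. \tag{14}$$

We use the variables $p_{R,C}$ and $Y_{R,C}=p_{R,C}\,y_{R,C}$, as in disjunctive programming [6]. Membership in $H\cap C$ then becomes a linear system, and boundedness of $H$ forces $Y_{R,C}=0$ when $p_{R,C}=0$. The left-hand side of (14) becomes $\sum_C(e\,p_{R,C}-(Y_{R,C})_i)^+$, and the right-hand side is linear. With one extra variable in $[0,1]$ per positive part, the states are thus described by a rational polytope of polynomial size.

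Each $y\in K$ gives a state. Let $\hat y$ be $y$ rounded down to the grid. In each disjunction, put all the weight on a disjunct containing $y$, choosing $C_{i,\hat y_i}$ in $R_i$, and use the point $y$. Then $\nu^i=\delta_{\hat y_i}$, and (14) holds because $\hat y\le y$.

Let $\mathcal S$ consist of the distributions on $G^n$ whose marginals are the $\nu^1,\dots,\nu^n$ of some state. It is closed under mixtures and contains $\delta_{\hat y}$ for every $y\in K$. Let $F$ be the map given by Lemmas 1 and 3. For $y\in K$, we have $F(\hat y)=\hat y$, and thus

$$\|F(y)-y\|\le(\Lambda_k+1)\sqrt n/N\le\varepsilon. \tag{15}$$

*Exact compliance.* Given any state, let $z$ be the coordinatewise minimum of the vectors $c(\mu_R)$ over all $R$, including the auxiliary ones. By Lemma 2 applied to $H$, each $c(\mu_R)$ lies in $H$, and so $z\in H$. For $R\in\mathcal R$, Lemma 2 applied to $H\cap R$ gives $c(\mu_R)\in R$. Since $z\le c(\mu_R)$, also $z\in R$. Therefore, $z\in K$.

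The maximum in (10) for $\nu^i$ is attained at some $e\in G$. Hence, (14) gives $c(\mu_R)_i\ge c(\nu^i)$ for every $R$. On the other hand, the $i$-th marginal of $\mu_{R_i}$ is obtained from $\nu^i$ by moving each point up by at most $1/N$. It follows that

$$c(\nu^i)\le z_i\le c(\nu^i)+1/N. \tag{16}$$

*The algorithm.* If $h\in K$, return $h$, which is correct by (15). Otherwise, find a state minimizing $J_h$ up to an additive $\varepsilon^2/4$, and return its point $z$. By Lemma 1 and (16),

$$\|z-F(h)\|\le\sqrt n/N+\varepsilon/2\le\varepsilon.$$

The objective is continuous on the polytope, convex by (8), and lies between $0$ and $2\Lambda_k^2(\|h\|+\sqrt n)^2$. It can be evaluated to any precision in polynomial time, since (11) minimizes a piecewise quadratic function of one variable. The ellipsoid method minimizes such a function over a rational polytope to any prescribed additive error in polynomial time, and returns a point of the polytope [7, Chapters 4 and 6]. □

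In particular, $\|\tilde L(h)-\tilde L(h')\|\le\Lambda_k\|h-h'\|+2\varepsilon$. Compliance holds for every state, so it does not depend on how well $J_h$ is minimized.

## 5. Classification of the requirement languages

We now show that, among languages, Theorem 2 and convex projection account for all the stable cases. We start with the obstruction.

### 5.1. Outputs that must move in sequence

A Lipschitz layer maps the segment between two admissible outputs to a short admissible path. No short path exists if the requirements force many groups of outputs to move one after another.

Let $z^0,z^1\in K$. Suppose that the coordinates in which they differ are divided into $D$ groups. Group $\ell$ has $n_\ell$ coordinates, each with $|z^1_i-z^0_i|=g_\ell$, where $1\le n_\ell g_\ell^2\le2$. The *progress* of such a coordinate at $z$ is

$$u_i(z)=\frac{z_i-z_i^0}{z_i^1-z_i^0}.$$

A group is *active* at $z$ if one of its coordinates has progress in $[1/4,3/4]$.

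**Lemma 4.** *In this setting, suppose that at most $T\ge1$ groups are active at every $z\in K$ with $\|z-z^0\|\le D$. Then $\mathrm{Lip}(K)\ge\sqrt{D/(8T)}$.*

**Proof.** Let $L$ be a $\Lambda$-Lipschitz layer. The path $\gamma(t)=L((1-t)z^0+tz^1)$ joins $z^0$ to $z^1$ in $K$ and has length at most $\Lambda\sqrt{2D}$. It suffices to show that its length is at least $D/(2\sqrt T)$. This is clear if it leaves the ball of radius $D$ around $z^0$.

Otherwise, let $\bar u_i$ be $u_i$ clipped to $[1/4,3/4]$, and put

$$\Psi=\sum_{\ell=1}^D\frac1{n_\ell}\sum_{i\in\text{group }\ell}\bar u_i.$$

Along $\gamma$, the function $\Psi$ increases by $D/2$. Only active groups contribute to its derivative. By the Cauchy–Schwarz inequality, for almost every $t$,

$$\Big|\frac{d}{dt}\Psi(\gamma(t))\Big|\le\Big(\sum_{\ell\text{ active}}\frac1{n_\ell g_\ell^2}\Big)^{1/2}\|\gamma'(t)\|\le\sqrt T\,\|\gamma'(t)\|.$$

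Integrating gives the claim. □

### 5.2. The dichotomy

A *template* is a real matrix with nonzero rows. An *instance* of it is a requirement (1) obtained by assigning distinct outputs to its columns, using its rows as the coefficients of the disjuncts, and choosing arbitrary real constants $\beta_1,\beta_2,\dots$. A template is *simple* if its rows are positive multiples of one another, so that each instance is equivalent to one inequality. Otherwise, it is *disjunctive*.

A *language* $\Gamma$ of width $k$ is a set of templates with at most $k$ rows each. It is

1. *convex* if all its templates are simple,
2. *downward* if its disjunctive templates have no negative entry, and each row of a simple template has at most one, and
3. *upward* if $-\Gamma$ is downward.

Let $\mathrm{Lip}_\Gamma(n)$ be the supremum of $\mathrm{Lip}(K(\Pi))$ over the finite consistent sets $\Pi$ on $n$ outputs that consist of instances of templates in $\Gamma$ and of bounds $z_i\le\beta$ or $z_i\ge\beta$. It is nondecreasing in $n$, as extra outputs can be fixed to zero.

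**Theorem 4.** *Let $\Gamma$ be a language of width $k$.*

1. *If $\Gamma$ is convex, then $\mathrm{Lip}_\Gamma(n)\le1$ for all $n$.*
2. *If $\Gamma$ is downward or upward, then $\mathrm{Lip}_\Gamma(n)\le1+2\sqrt{k+1}$ for all $n$.*
3. *Otherwise, there is $\alpha_\Gamma>0$ such that $\mathrm{Lip}_\Gamma(n)\ge\alpha_\Gamma\sqrt{\log n}$ for all sufficiently large $n$.*

**Proof.** The first statement follows from Euclidean projection. The second follows from Theorem 2 and the reflection $z\mapsto-z$.

For the third, we bound all outputs. We can then disable a row of a template by making its constant sufficiently negative, and remove a column by assigning it an output fixed to zero.

If some column of a template has entries of both signs, we can express $z_1\le0\vee z_1\ge1$. The admissible set is disconnected, so no continuous layer exists, and we are done. Assume from now on that each nonzero column has a *sign*: $+1$ if its entries are nonnegative, and $-1$ if they are nonpositive. No row is then a negative multiple of another row of the same template. Thus, every disjunctive template has rank at least 2.

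*Links.* Consider two outputs $x=\sigma gu$ and $y=\sigma'rgv$, where $\sigma,\sigma'\in\{\pm1\}$, $g,r>0$, and bounds ensure $u,v\in[0,1]$. A *link from $\sigma$ to $\sigma'$ with ratio $r$* is a requirement on $x,y$, expressible for every $g>0$, that holds at $(u,v)=(0,0)$ and $(1,1)$ and implies $v\ge u$. It is *strict* if it also implies $v\ge u+\eta$ whenever $u\in[1/4,3/4]$, for some $\eta>0$ independent of $g$. We use two constructions.

(a) *A row with two negative entries gives a link from $-1$ to $+1$.* We can express $-ax-dy\le0$ with $a,d>0$. For $r=a/d$, this reads $u\le v$.

(b) *Two linearly independent columns with signs $\sigma$ and $-\sigma'$ give a strict link from $\sigma$ to $\sigma'$.* Choose two rows in which these columns have a nonzero minor. After rescaling the constants, we can express

$$(au-drv\le\beta)\ \vee\ (a'u-d'rv\le\beta'),$$

where $a,d,a',d'\ge0$ and, exchanging the rows if needed, $ad'>a'd$. In particular, $a,d'>0$. Choose $r$ with $a'/d'<r<a/d$, reading $a/0$ as $\infty$. Taking $\beta=0$ and $\beta'=a'-d'r$ yields

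$$(u\le\theta v)\ \vee\ \big(1-v\le\theta'(1-u)\big),\qquad\theta=\frac{dr}{a},\quad\theta'=\frac{a'}{d'r},$$

with $\theta,\theta'\in[0,1)$. This holds at $(0,0)$ and $(1,1)$. The first disjunct implies $v\ge u$ and $v-u\ge(1-\theta)v\ge(1-\theta)u$. The second implies $v-u\ge(1-\theta')(1-u)$. Hence, the link is strict, with $\eta=(1-\max(\theta,\theta'))/4$.

*Chaining the links.* Since $\Gamma$ is not convex, it has a disjunctive template. There are two cases.

1. Some disjunctive template has columns of both signs. A positive and a negative column must be independent, since otherwise the rank would be 1. By (b), there is a strict link from $+1$ to $+1$.
2. Every disjunctive template is entrywise nonnegative or entrywise nonpositive. After reflecting if necessary, one of them is nonnegative, and (b) gives a strict link from $+1$ to $-1$. Since $\Gamma$ is not downward, it has either a nonpositive disjunctive template or a row with two negative entries. By (b) or (a), there is a link from $-1$ to $+1$.

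In both cases, for every $D$, we obtain signs $\sigma_1,\dots,\sigma_D$ and links from $\sigma_\ell$ to $\sigma_{\ell+1}$ with ratios $r_\ell$. At most two different links are used, and of any two consecutive links at least one is strict. Let $\eta$ be a common constant for the strict ones.

Choose $g_{\ell+1}=r_\ell g_\ell$, scaled so that $\max_\ell g_\ell=1$. Let group $\ell$ consist of $n_\ell=\lceil g_\ell^{-2}\rceil$ outputs, each bounded between $0$ and $\sigma_\ell g_\ell$. Then $1\le n_\ell g_\ell^2\le2$. The total number of outputs is $2^{O(D)}$, with a constant depending on $\Gamma$. Impose the $\ell$-th link on every pair of outputs from groups $\ell$ and $\ell+1$. Both $z^0=0$ and the point $z^1$ with value $\sigma_\ell g_\ell$ on group $\ell$ are admissible.

Suppose that groups $\ell<\ell'$ are active at an admissible point. Join two coordinates witnessing this by choosing one coordinate in each group in between. Progress is nondecreasing along this sequence, so it stays in $[1/4,3/4]$, and each strict link increases it by at least $\eta$. There are thus at most $1/(2\eta)$ strict links in the sequence, and $\ell'-\ell\le1/\eta+1$.

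Lemma 4 now applies with $T=1/\eta+2$. It gives a lower bound of order $\sqrt D$ with $2^{O(D)}$ outputs. □

### 5.3. Consequences for strong coherence

Strong coherence involves no free constants, but both behaviours still occur. For a set of rules over $n$ labels, let $K$ be the set of outputs in $[0,1]^n$ that satisfy (2) for every rule.

**Corollary 4.1.**

1. *Let $k\ge2$. Suppose that the rules come from hierarchy clauses $\neg A\vee B$ and from clauses of at most $k$ literals, all negative, with any choice of heads. Then $\mathrm{Lip}(K)\le1+2\sqrt k$.*
2. *There are acyclic sets of rules of the form $A\wedge C\to B$ with $\mathrm{Lip}(K)=\Omega(\sqrt{\log n})$.*

**Proof.** For the first statement, a hierarchy clause gives $z_A\le z_B$ with either head. A negative clause with head $\neg A$ and body $B_1,\dots,B_j$ gives $\bigvee_i(z_A+z_{B_i}\le1)$, or $z_A\le0$ if $j=0$. Thus, $K$ contains $0$ and is downward of width $k-1$, and Theorem 2 applies.

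For the second, take $D$ groups with $n_\ell=4^\ell$ and $g_\ell=2^{-\ell}$. Add $25D^24^D$ *anchor* labels for each $\ell\ge2$. Include the rule $A\wedge C\to B$ whenever $A$ is in group $\ell-1$, $C$ is an anchor for $\ell$, and $B$ is in group $\ell$. Let group $\ell$ have value $0$ in $z^0$ and $g_\ell$ in $z^1$, and let its anchors have value $g_\ell$ in both. Then $z^0,z^1\in K$.

At a point of $K$ within distance $D$ of $z^0$, some anchor for $\ell$ has value at least $g_\ell-2^{-D}/5\ge4g_\ell/5$. Hence, if some label of group $\ell-1$ has progress $u$, all labels of group $\ell$ have progress at least $\min(2u,4/5)$. From two groups after an active group onwards, all progress is therefore at least $4/5$. Lemma 4 applies with $T=2$, and $n=2^{O(D)}$. □

## 6. Related work

The layers closest to [1] correct the outputs sequentially [2–4]. The Disjunctive Refinement Layer of Stoian and Giunchiglia [3] handles every consistent set of requirements of the form (1), including those with disconnected admissible sets. Its corrections are optimal with respect to a variable ordering, and its compilation may produce a non-polynomial number of constraints. Other methods use compiled probabilistic circuits [8], a disjunctive normal form [9], convexified optimization layers [10], or a learned choice of the polyhedron to project onto [11]. To our knowledge, none of these works bounds the Lipschitz constant independently of $n$ for non-convex requirements, or determines when this is possible.

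In metric geometry, a layer is called a retraction, and its existence is a Lipschitz extension problem. Lang and Schroeder [12] extended Kirszbraun's theorem to targets of non-positive curvature. This yields dimension-free retractions onto some non-convex sets, such as unions of nonnegative coordinate orthants defined by pairwise exclusions. General extension theorems based on Lipschitz connectedness have constants that depend on the dimension (see Basso [13]). The closest antecedents of Theorem 1 are the extension theorems of Ball [14] and of Mendel and Naor [15]. The latter combines barycentres of distributions with inequalities for Markov chains and martingales. These are sufficient conditions in much more general spaces, whereas Theorem 1 is specific to Euclidean space and loses nothing in the constant.

Several ingredients of the proofs are borrowed. Conditions (5) and (6) encode a bound on the quadratic variation of the summary, and encoding such bounds by a concave function is Burkholder's method [16]. The maximization formula in (10) is due to Rockafellar and Uryasev [5]. The expectation in (11) is the asymmetric least squares criterion of Newey and Powell [17]. Selecting a disjunct of weight at least $1/k$ is the usual rounding for covering problems [18]. Kumabe and Yoshida [19] study Lipschitz algorithms for such problems, with randomized discrete outputs and $\ell_1$ perturbations of the weights.

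Finally, Theorem 4 is in the tradition of Schaefer's dichotomy [20], with stability in the place of tractability. Downward languages are a real-valued analogue of the bounded implicative hitting set languages from Boolean constraint satisfaction [21]. The connection between least elements and inequalities with a single coefficient of one sign goes back to Cottle and Veinott [22].

## 7. Conclusions

We considered languages of disjunctive linear requirements with bounded width, free constants and bounds on single outputs. Such a language has layers with a uniformly bounded Lipschitz constant exactly when it is convex, downward or upward. In the last two cases, disjunctions of width $k$ cost a factor of $\Theta(\sqrt k)$ in the worst case, however many requirements interact.

The classification concerns whole languages, so an individual set outside the three families may still have a stable layer. Theorem 1 applies to such sets as well. Our algorithm solves a convex program for each output, and we have not evaluated it experimentally. It remains open to close the gap between $\sqrt k$ and $1+2\sqrt{k+1}$, to obtain a running time polynomial in $\log(1/\varepsilon)$, and to find the exact growth of $\mathrm{Lip}_\Gamma(n)$ for the unstable languages.
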